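# Sparsity Times Rank: A Conditional Computational Lower Bound for High-Dimensional Panel Data Models with Interactive Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a panel with $n$ units, $T\le n$ periods and $p$ regressors, the HD-CCE estimator recovers an $s$-sparse coefficient vector at the $\ell_1$-rate $s/\sqrt{nT}$, up to logarithms. Its theory needs a fixed number $K$ of factors and a rank condition on the mean loadings. We ask whether these two requirements can be removed. We consider i.i.d. sub-Gaussian units, idiosyncratic covariances with bounded spectrum, and $K\le s\ll T\ll n$. Either requirement can be removed on its own. If both are removed, exhaustive search still attains the rate when $K^2\le s$. Under the hypergraphic planted clique conjecture, however, every polynomial-time estimator has worst-case error at least $s\sqrt{K/(nT)}$, up to an arbitrarily small power of $n$, provided that $s$ and $p$ grow polynomially and $s^2\le p$. For $n\ge s^2T$, this holds even with Gaussian errors that are i.i.d. over units and periods. We also give a semidefinite programming estimator that matches the bound for factors of arbitrary strength when $K\le\min\{s^{1/2},T^{1/3}\}$.

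## 1 Introduction

Panels on firms, households and countries often record hundreds of characteristics per unit. Such data are exposed to common shocks that the analyst does not observe. As the list of characteristics gets longer, it becomes harder to maintain that there are only a few shocks, or that each of them moves a sizeable share of the characteristics. A regulatory change may affect a dozen balance sheet items and nothing else. It may also push firms in opposite directions, so that it leaves no mark on cross-sectional averages.

This paper studies what such shocks cost in the model
$$Y_{it}=\beta^\top X_{it}+\gamma_i^\top F_t+\varepsilon_{it},\qquad X_{it}=\Gamma_iF_t+Z_{it},\tag{1.1}$$
where $1\le i\le n$, $1\le t\le T$, the vector $\beta\in\mathbb R^p$ has at most $s$ non-zero entries, and $F_t\in\mathbb R^K$ is unobserved. Rücker, Vogt, Linton and Walsh (2022) remove the factors by a projection computed from the cross-sectional averages of the regressors and then run a lasso. For $T\le n$, their HD-CCE estimator has $\ell_1$-error of order $s/\sqrt{nT}$ up to logarithms. We call this the oracle rate. They assume that $K$ is fixed and that the eigenvalues of $\Gamma^\top\Gamma$ are of order $p$, where $\Gamma=\mathbb E[\Gamma_i]$. They note that the eigenvalue condition might be relaxed, and they liken the role of $K$ to that of $s$.

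We show that these two restrictions cannot be removed together, and that the obstacle is computational. The table gives the $\ell_1$-rates that we obtain, without logarithms. The units are i.i.d. and sub-Gaussian, the idiosyncratic covariances have bounded spectrum, $s\ll T\ll n$, and $K\le\min\{s^{1/2},T^{1/3}\}$.

| Assumption on the factors | Unlimited computation | Polynomial time |
|---|---|---|
| $K$ may grow, rank condition | $s/\sqrt{nT}$ | $s/\sqrt{nT}$ |
| $K$ fixed, no rank condition | $s/\sqrt{nT}$ | $s/\sqrt{nT}$ |
| $K$ may grow, no rank condition | $s/\sqrt{nT}$ | $s\sqrt K/\sqrt{nT}$ |

Our main result concerns the last entry. Suppose that $s$ and $p$ grow polynomially in $n$ and $s^2\le p$. Then an estimator that improves this entry by any power of $n$ can be used to find planted cliques in random hypergraphs at a size that is conjectured to be intractable. In terms of $nT$ times the squared Euclidean error, exhaustive search pays at most $s+K^2$, while efficient methods pay $sK$ under the conjecture. In this range, the rank condition is thus needed to make the oracle rate computable, although the data carry enough information without it.

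The lower bound rests on a family of panels in which the factors load only on the outcome and the active regressors. The confounding cancels the pooled covariance of the outcome with each regressor exactly. To find the factors one must know the active regressors, and to find the active regressors one must know the factors.

### Literature review

The two standard approaches to interactive fixed effects are due to Pesaran (2006) and Bai (2009). For a fixed number of regressors, Zhu (2019) and Armstrong, Weidner and Zeleneev (2022) obtain the rate $(nT)^{-1/2}$ without strong factors when $n$ and $T$ are comparable. In high dimensions, Gao, Liu, Peng and Yan (2024) combine $\ell_1$ and nuclear norm penalties, and Rücker, Vogt and Linton (2026) extend HD-CCE to additive models. Both papers work with a fixed number of strong factors. Chetverikov and Manresa (2022) propose a penalized spectral estimator for grouped panels. We are not aware of an earlier computational lower bound for (1.1).

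Known computational barriers in sparse regression rely on badly conditioned designs (Zhang, Wainwright and Jordan, 2014; Kelner, Koehler, Meka and Rohatgi, 2024; Buhai, Ding and Tiegel, 2024) or on mixtures and contamination (Brennan and Bresler, 2020). Our hard panels are Gaussian, have a well conditioned design after projection, and contain more than $s^2$ observations. The closest work is that of Brennan and Bresler (2020), whose instances also hide a sparse signal by cancelling its first-order effect. Hypergraphic planted clique was proposed as a hardness assumption for tensor problems by Zhang and Xia (2018); see also Luo and Zhang (2020).

Our reduction borrows three devices. The conversion of edges into Gaussian variables goes back to Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018). Guessing clique vertices to complete a tensor, and adding Gaussian noise after a linear contraction, appear in Brennan and Bresler (2020). We add an embedding that turns a rank-one tensor into a rank-$K$ matrix with large trace, and a map from that matrix to model (1.1). The embedding produces the factor $\sqrt K$.

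Our estimator uses the relaxation of sparse eigenvalues by d'Aspremont et al. (2007) as a certificate, as Balakrishnan et al. (2017) do in robust estimation. It relaxes projections as in Vu et al. (2013). It feeds the resulting gradients into iterative hard thresholding (Jain, Tewari and Kar, 2014), as Liu et al. (2020) do with robust gradients.

### Structure of the paper

Section 2 specifies the model. Section 3 describes the hard panels informally and defines the estimators. Section 4 states the results, and Section 5 lists what remains open. The proofs are in the technical appendices.

### Notation

We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\|\cdot\|_q$ for the $\ell_q$-norm, and $\|v\|_0$ for the number of non-zero entries of $v$. The trace inner product is $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, with norm $\|\cdot\|_{\rm F}$. The semidefinite order is $\preceq$, and $\psi_{\min}$ denotes the smallest eigenvalue. We set $[N]=\{1,\dots,N\}$ and $\ell=\log(npT)$. For matrices $A_1,\dots,A_p$ and $v\in\mathbb R^p$, we write $A(v)=\sum_jv_jA_j$. An array is standard Gaussian if its entries are independent $N(0,1)$ variables.

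## 2 Model framework

Stacking (1.1) over time gives
$$Y_i=X_i\beta+F\gamma_i+\varepsilon_i,\qquad X_i=F\Gamma_i^\top+Z_i,\tag{2.1}$$
where $X_i\in\mathbb R^{T\times p}$ has columns $X_{i(j)}$. The matrix $F\in\mathbb R^{T\times K}$ is non-random and normalized by $F^\top F/T=I$. We put $\Pi=I-FF^\top/T$. Loadings may vanish, so $K$ is only an upper bound on the number of factors.

Fix a constant $\kappa\ge4$. The class $\mathcal P=\mathcal P(n,T,p,s,K)$ consists of the models (2.1) with the following properties.

**(A1)** The tuples $(\gamma_i,\Gamma_i,\varepsilon_i,Z_i)$ are i.i.d. across $i$. Each is an affine function of a finite vector of independent variables with mean $0$, variance $1$ and sub-Gaussian norm at most $\kappa$.

**(A2)** The blocks $(\gamma_i,\Gamma_i)$, $\varepsilon_i$ and $Z_i$ are independent, the last two have mean zero, and
$$\|\operatorname{Cov}(\varepsilon_i)\|\le\kappa,\qquad\|\operatorname{Cov}(\operatorname{vec}Z_i)\|\le\kappa,\qquad T^{-1}\mathbb E[Z_i^\top Z_i]\succeq\kappa^{-1}I.$$

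**(A3)** $\|\beta\|_0\le s$ and $\|\beta\|\le\kappa$.

Serial correlation and heteroskedasticity over time are allowed and unknown. The means and covariances of the loadings are unrestricted. Compared with Rücker et al. (2022), we ask more of the distributions and less of the factor structure.

An estimator is a possibly randomized algorithm that receives the data together with $s$, $K$ and $\kappa$. It is *polynomial-time* if its running time is polynomial in the size of the input. As is customary for reductions to Gaussian problems, we let algorithms compute with real numbers and draw Gaussian and uniform variables. See Ma and Wu (2015) for a treatment of discretization.

## 3 Estimation

### 3.1 How the factors can hide the coefficients

This subsection is informal and is not used in the proofs. Let $R$ be a positive semidefinite $T\times T$ matrix of rank $K$, and put $h=\operatorname{tr}(R)/T$ and $H=R-hI$. Let $w\in\{0,1\}^p$ mark $s$ regressors. With $Y_i$ and $\Xi_i$ independent and standard Gaussian, consider
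$$X_i=\theta HY_iw^\top+\Xi_i .$$
Since $\operatorname{tr}H=0$, each regressor has pooled covariance zero with the outcome. On the orthogonal complement of the range of $R$, however, $H$ acts as $-hI$. The data therefore follow (2.1), with $F$ spanning the range of $R$ and $\beta\approx-\theta hw$.

An active regressor could still be spotted from the $T\times T$ matrix $n^{-1}\sum_iX_{i(j)}Y_i^\top$, whose mean is $\theta H$. The squared Frobenius norm of its noise fluctuates by about $T/n$. So the regressor is inconspicuous if $\theta^2\approx1/n$ and $\|H\|_{\rm F}^2\approx T$. If $R$ has $K$ equal eigenvalues, this allows $h\approx\sqrt{K/T}$. Each active coefficient then has size $\sqrt{K/(nT)}$, which is $\sqrt K$ oracle standard errors.

This also suggests what an estimator should aim for. It need not recover $F$. It only needs a projection after which no sparse combination of these cross-moment matrices is conspicuous.

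### 3.2 Definition of the estimators

We define three estimators, $\widehat\beta^{\rm SDP}$, $\widehat\beta^{\rm search}$ and $\widehat\beta^{\rm CCE}$. They differ only in how they choose projections. Put
$$\rho=1/(8\kappa^2),\qquad s'=\lceil(1+\rho^{-2})s\rceil,\qquad L=\lceil\rho^{-1}\log n\rceil,\qquad m=\lfloor n/(16L)\rfloor,$$
and
$$\begin{aligned}
\mathcal B&=\{v\in\mathbb R^p:\|v\|\le1,\ \|v\|_0\le2s'\},\\
\mathcal V&=\{V\in\mathbb R^{p\times p}:V\succeq0,\ \operatorname{tr}V\le1,\ \textstyle\sum_{j,k}|V_{jk}|\le2s'\},\\
\mathcal F&=\{P\in\mathbb R^{T\times T}:0\preceq P\preceq I,\ \operatorname{tr}P\le K\}.
\end{aligned}$$
Note that $vv^\top\in\mathcal V$ for $v\in\mathcal B$. Let $\mathcal N\subset\mathcal B$ consist of the coordinate vectors and a minimal $1/2$-net of the unit ball of each coordinate subspace of dimension $\min\{2s',p\}$.

For $P\in\mathcal F$, let $P^\circ$ project onto the span of the eigenvectors of $P$ with eigenvalue at most $1/2$. Then
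$$P^\circ\preceq2(I-P),\qquad P^\circ\preceq4(I-P)^2,\qquad\operatorname{rank}(I-P^\circ)\le2K.\tag{3.1}$$

Let $\overline X$ be the average of $X_i$ over the first $\lfloor n/2\rfloor$ units. Pair up the other units and replace each pair by its difference divided by $\sqrt2$. These differences follow (2.1) with the same covariances and with centred loadings. We denote them by $(Y_i,X_i)$ again and form $4L$ disjoint folds of size $m$.

Starting from $b=0$, carry out $L$ rounds of the following steps, with four new folds in each round. Write $e_i=Y_i-X_ib$ for the current residuals. The estimator is the final value of $b$.

#### Step 1: Removal of the large factor components

On the first fold, compute the $T\times T$ sample second moment matrices of $e_i$ and of each $X_{i(j)}$. For $\widehat\beta^{\rm search}$, also compute that of $X_iv$ for each $v\in\mathcal N$. Set $\Pi_0=P_0^\circ$, where
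$$P_0\in\operatorname*{argmin}_{P\in\mathcal F}\ \max_{\widehat\Sigma}\big\|\widehat\Sigma^{1/2}(I-P)\widehat\Sigma^{1/2}\big\|$$
and the maximum runs over these matrices.

#### Step 2: Removal of the remaining confounding

Let $\widehat M_j^{(1)}$ and $\widehat M_j^{(2)}$ be the averages of $\Pi_0X_{i(j)}e_i^\top\Pi_0$ over the second and the third fold. Define the $p\times p$ matrix $\widehat\Omega(P)$ by
$$\widehat\Omega(P)_{jk}=\big\langle\widehat M_j^{(1)},(I-P)\widehat M_k^{(2)}\big\rangle .$$
Choose $\widehat P\in\mathcal F$ as follows.

- For $\widehat\beta^{\rm SDP}$, minimize $\max_{V\in\mathcal V}\langle V,\widehat\Omega(P)\rangle$.
- For $\widehat\beta^{\rm search}$, minimize $\max_{v\in\mathcal N}\|(I-P)\widehat M^{(1)}(v)\|$.
- For $\widehat\beta^{\rm CCE}$, project onto the $K$ leading left singular vectors of $\overline X$. Then $\widehat P^\circ$ is the HD-CCE projection.

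Let $\Pi_1$ project onto the intersection of the ranges of $\Pi_0$ and $\widehat P^\circ$.

#### Step 3: Update of the coefficient vector

On the fourth fold, compute $\widehat g=(mT)^{-1}\sum_iX_i^\top\Pi_1e_i$. Keep the $s'$ entries of $b+\widehat g/\kappa$ that are largest in absolute value and set any others to zero. The new $b$ is the projection of this vector onto the Euclidean ball of radius $\kappa$.

For $\widehat\beta^{\rm SDP}$ and $\widehat\beta^{\rm CCE}$, all minimizations are semidefinite programs of polynomial size, and the proofs only need them solved to accuracy $1/n$. These two estimators are therefore polynomial-time. The estimator $\widehat\beta^{\rm search}$ enumerates the exponentially large set $\mathcal N$.

## 4 Theoretical results

### 4.1 Assumptions

The dimensions satisfy the following condition throughout.

**(D)** $1\le K\le s\le p$, $\ s\ell\le T$ and $T\ell^2\le n$.

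The last two inequalities are essentially the restrictions that Rücker et al. (2022) use for estimation and for inference, respectively. Some statements involve one of two further conditions.

**(R)** The entries of $\gamma_i$ and $\Gamma_i$ have variance at most $\kappa$, and $\psi_{\min}(\Gamma^\top\Gamma)\ge K(p+T)/\sqrt{nT}$.

**(W)** $\|\operatorname{Cov}(X_iv)\|\le\kappa(s/K)\|v\|^2$ for all $v\in\mathbb R^p$.

Condition (R) is our rank condition. If $p\ge T$, its threshold is at most $2p/\ell^2$ by (D), so it asks less than eigenvalues of order $p$. Condition (W) is an upper bound on the strength of the factors.

For the hardness assumption, let $\mathbb H_0$ be the law of a $d$-uniform hypergraph on $N_0$ vertices whose hyperedges are present independently with probability $1/2$. Under $\mathbb H_1$, we add all hyperedges inside a uniformly random set of $\lfloor N_0^{1/2-\alpha}\rfloor$ vertices.

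**(HPC)** For every fixed $d\ge2$ and $\alpha\in(0,1/2)$, every randomized polynomial-time test $\phi$ satisfies
$$\liminf_{N_0\to\infty}\big\{\mathbb H_0(\phi=1)+\mathbb H_1(\phi=0)\big\}\ge1/2 .$$

This is implied by the hypergraphic planted clique conjecture as stated in Luo and Zhang (2020, Conjecture 1). It is unproved, and only Theorem 4.1 uses it.

### 4.2 Lower bound for polynomial-time estimators

**Theorem 4.1 (Computational lower bound).** *Assume (HPC). Fix $\epsilon\in(0,1)$, $q\in\{1,2\}$, $\nu\ge2$ and a polynomial-time estimator $\widehat\beta$. The following holds for all sufficiently large $n$ and all $T,p,s,K$ that satisfy (D), $n^\epsilon\le s\le\sqrt p$ and $p\le n^{1/\epsilon}$.*

*(a) There is a Gaussian model in $\mathcal P$ that satisfies (W) and under which*
$$\mathbb P\bigg(\|\widehat\beta-\beta\|_q\ge n^{-\epsilon}s^{1/q}\sqrt{\frac K{nT}}\bigg)\ge\frac13 .\tag{4.1}$$

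*(b) If $n\ge s^2T$, this model can be chosen with three further properties:*

- *The vectors $(\varepsilon_{it},Z_{it})$ are i.i.d. across $i$ and $t$, and their covariance matrix has eigenvalues in $[2/3,1]$.*
- *All loadings have mean zero and variance at most $1$.*
- *$\max_kT^{-1}\sum_t|F_{t,k}|^\nu\le C_\nu$, where $C_\nu$ depends only on $\nu$.*

**Remark 4.1.** For $\nu>8$, the models in part (b) satisfy conditions (M1)–(M6) and (ID1) of Rücker et al. (2022). They also satisfy the restricted eigenvalue condition (ID3′), by the Gaussian criterion quoted in Section 3 of that paper. What they violate are the rank condition (ID2) and the boundedness of $K$. So, under (HPC), Theorem 6.1(a) of that paper cannot be freed of both restrictions by any polynomial-time method. In part (a), the errors are serially correlated, with covariance proportional to $\Pi$, and we do not claim that they are mixing.

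### 4.3 Convergence rates of the estimators

**Theorem 4.2 (Upper bounds).** *There are constants $C$ and $n_0$, depending only on $\kappa$, with the following property. Let (D) hold and $n\ge n_0$. For every model in $\mathcal P$, with probability at least $1-C/\ell$,*
$$\|\widehat\beta-\beta\|_q\le C\Lambda\,\frac{s^{1/q}\,\ell}{\sqrt{nT}}\qquad(q=1,2)$$
*in each of the following cases.*

*(a) $\widehat\beta=\widehat\beta^{\rm SDP}$ and $\Lambda^2=K\omega$, where $\omega=1+\sqrt{K^2/s}+\sqrt{K^3/T}$. If (W) holds, one may take $\omega=1$.*

*(b) $\widehat\beta=\widehat\beta^{\rm search}$ and $\Lambda^2=1+K^2/s$.*

*(c) $\widehat\beta=\widehat\beta^{\rm CCE}$, condition (R) holds, and $\Lambda=1$.*

**Remark 4.2.** Consider the setting of Theorem 4.1 with $K\le\min\{s^{1/2},T^{1/3}\}$. Then $\omega\le3$, so the optimal polynomial-time rate over $\mathcal P$ is $s^{1/q}\sqrt{K/(nT)}$, up to an arbitrarily small power of $n$. Exhaustive search is more accurate by a factor $\sqrt K$. Over the subclass defined by (W), the upper and lower bounds for polynomial time match for all $K\le s$.

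**Remark 4.3.** For fixed $K$, part (a) gives the rate of HD-CCE without any condition on the means or covariances of the loadings. Part (c) shows that the HD-CCE projection retains this rate for growing $K$ under (R). These are the first two rows of the table in Section 1.

**Remark 4.4.** The gap can decide consistency. Take $T\asymp n^{0.9}$, $s\asymp n^{0.85}$, $K\asymp n^{0.3}$ and $p=n^2$. Exhaustive search has $\ell_1$-error $O_p(n^{-0.1}\log n)$ uniformly over $\mathcal P$. Under (HPC), every polynomial-time estimator has $\ell_1$-error at least $n^{0.04}$ with probability at least $1/3$ under some model in $\mathcal P$, for all large $n$.

## 5 Concluding remarks

Cross-sectional averages reveal the factors without requiring us to know which regressors matter. When they are uninformative and the factors are numerous, the two search problems become coupled. Under (HPC), and in the range of Remark 4.2, this costs efficient estimators a factor $\sqrt K$. Two sets of questions remain open.

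### Other dimensions

Without (W), our bounds do not match when $K$ is polynomially larger than $\min\{s^{1/2},T^{1/3}\}$. We have not determined the polynomial-time rate for $s>\sqrt p$ or $T>n$. For serially independent errors, the lower bound is proved only when $n\ge s^2T$.

### Weak mean loadings

Our hard models have $\Gamma=0$, whereas (R) asks for fairly large mean loadings. We do not know at which size of $\Gamma$ the factor $\sqrt K$ disappears.

# Technical Appendices

Throughout, $n$ is taken to be sufficiently large. We write $x\lesssim y$ if $x\le Cy$ for a constant $C$ that depends only on $\kappa$. Symbols introduced in one appendix are local to it.

## Appendix A: Proof of Theorem 4.1

Steps 1–4 turn a hypergraph into a panel whose active regressors encode the planted clique. Step 5 recovers the clique from an accurate estimator. Step 6 proves two intermediate propositions. Parts (a) and (b) differ only in how the panel is assembled. All $o(1)$ terms are uniform over the admissible dimensions and the position of the clique.

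### Step 1: Choice of the parameters

Put $\alpha=\epsilon/20$ and $N=\lceil n^\alpha\rceil$. Let $a_1,a_2,a_3$ be the largest integers with
$$N^{a_1}\le s^2,\qquad N^{a_2}\le K^2,\qquad N^{a_3}\le T/K,$$
and set $r=2a_1+a_2+2a_3$. Then $a_1\ge1$ and $2\le r\le8/\alpha$. A Cartesian power with exponent zero is read as a one-point set.

We use an $(r+1)$-uniform hypergraph on $N_0=N+r^{r+1}$ vertices with clique size $k_0=\lfloor N_0^{1/2-\alpha}\rfloor$. The number $k=k_0-r^{r+1}$ satisfies $N^{1/2-2\alpha}\le k\le N^{1/2}\le n^\alpha$.

Let $(y,a)$ be any of the pairs $(s,a_1)$, $(K,a_2)$, $(\sqrt{T/K},a_3)$. Then $yN^{-1/2}<N^{a/2}\le y\le n$ and $k^a\ge(N^{a/2})^{1-4\alpha}$. Hence
$$n^{-5\alpha}y\le k^a\le y.\tag{A.1}$$

### Step 2: From the hypergraph to a Gaussian tensor

The construction takes a *guess*, which is an ordered list of $r^{r+1}+1$ distinct vertices. The first $r^{r+1}$ are called anchors. We divide them into $r^r$ groups of size $r$, indexed by $[r]^r$. We label the non-anchor vertices by $[N]$ and denote the last vertex of the guess by $v_0$. In Steps 2–4, we condition on the planted clique and assume that the guess lies inside it. The non-anchor clique vertices then form a set $\mathcal C\subset[N]$ of size $k$ that contains $v_0$.

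For a tuple in $[N]^r$, let $I$ be the set of its entries, and let $\pi\in[r]^r$ record the rank of each entry within $I$. Assign to the tuple the hyperedge consisting of $I$ and the first $r+1-|I|$ anchors of group $\pi$. At least one anchor is used, so the hyperedge determines $I$ and $\pi$, and hence the tuple. Reading off these hyperedges gives a binary array on $[N]^r$. It equals $1$ on $\mathcal C^r$ and has independent Bernoulli$(1/2)$ entries elsewhere.

Put $\mu=1/\log n$. Let $f_0$ be the $N(0,1)$ density, and let $f_1$ be the density of $N(\mu,1)$ conditioned on $(-\infty,1/(2\mu)]$. Then $f_1\le(1+o(1))e^{1/2}f_0\le2f_0$. Replace each $1$ by an independent draw from $f_1$ and each $0$ by an independent draw from $2f_0-f_1$, using rejection sampling. The entries outside $\mathcal C^r$ become standard Gaussian. Up to a total variation error of at most $N^re^{-(\log n)^2/10}=o(1)$, we obtain
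$$\mathcal G=\mu\,1_{\mathcal C^r}+\text{a standard Gaussian array}.$$

Split the $r$ indices into blocks of lengths $a_1,a_1,a_2,a_3,a_3$, and put $d=N^{a_3}$. For $j,j'\in[N]^{a_1}$, the slice $\mathcal G_{jj'}$ is then a family of $d\times d$ matrices indexed by $l\in[N]^{a_2}$. Its mean is $\mu w_jw_{j'}U$, where
$$w=1_{\mathcal C^{a_1}},\qquad u=1_{\mathcal C^{a_3}}\in\mathbb R^d,\qquad U_l=1\{l\in\mathcal C^{a_2}\}\,uu^\top.$$

### Step 3: From rank one to rank $K$

Draw independent matrices $O_l\in\mathbb R^{T\times d}$, $l\in[N]^{a_2}$, uniformly among those with orthonormal columns. For a family $M=(M_l)$ of $d\times d$ matrices, define
$$\Phi(M)=\sum_lO_lM_lO_l^\top-\frac1T\Big(\sum_l\operatorname{tr}M_l\Big)I .$$
Then $\Phi(U)=H:=R-hI$, where
$$R=\sum_{l\in\mathcal C^{a_2}}(O_lu)(O_lu)^\top,\qquad h=\frac{k^{a_2+a_3}}T\ge n^{-10\alpha}\sqrt{\frac KT}.\tag{A.2}$$
The inequality follows from (A.1), which also gives $\operatorname{rank}R\le K$. Norms of linear maps between arrays are taken with respect to Frobenius norms.

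**Proposition A.1.** *With probability $1-o(1)$, the following statements hold.*

*(i) $\|\Phi\|\le\log n$.*

*(ii) $\|H\|\le\|R\|\le\sqrt{T/K}\,(\log n)^2$.*

*(iii) The range of $R$ lies in the column space of some $F\in\mathbb R^{T\times K}$ that satisfies $F^\top F/T=I$ and the moment bound of Theorem 4.1(b).*

We condition on a realization of the $O_l$ with these properties.

### Step 4: From the tensor to a panel

Let $j_0=(v_0,\dots,v_0)\in[N]^{a_1}$, so that $w_{j_0}=1$. Put $J=\{j_0\}$ for part (a) and $J=[N]^{a_1}$ for part (b). In both cases, $|J|T\le n$.

Draw independent standard Gaussian matrices $A_{j'}\in\mathbb R^{T\times n}$, $j'\in J$, and stack them into $A\in\mathbb R^{|J|T\times n}$. With probability at least $1-e^{-n/2}$, we have $\|A\|\le3\sqrt n$. On this event, the linear map
$$\Psi\big((M_{j'})_{j'\in J}\big)=\frac1{3\sqrt n\log n}\sum_{j'\in J}\Phi(M_{j'})A_{j'}$$
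has norm at most $1$. The construction is abandoned if $\|\Psi\|>1$. With new standard Gaussian matrices $\zeta_j\in\mathbb R^{T\times n}$, set
$$B_j=\Psi\big((\mathcal G_{jj'})_{j'\in J}\big)+(I-\Psi\Psi^*)^{1/2}\zeta_j\qquad(j\in[N]^{a_1}).$$
Given $A$, these matrices are independent and Gaussian, with covariance $\Psi\Psi^*+(I-\Psi\Psi^*)=I$. Up to a total variation error $o(1)$, we therefore have
$$B_j=\theta w_j\sum_{j'\in J}w_{j'}HA_{j'}+\Xi_j,\qquad\theta=\frac1{3\sqrt n(\log n)^2},\tag{A.3}$$
where all $A_{j'}$ and $\Xi_j$ are independent and standard Gaussian.

We now specify the outcome and the regressors as $T\times n$ matrices whose columns are the units.

- For part (a), the outcome is $A_{j_0}$ and the regressors are $B_j$, $j\ne j_0$.
- For part (b), put $W_j=(A_j+B_j)/\sqrt2$. The outcome is $W_{j_0}$ and the regressors are $W_j$, $j\ne j_0$.

This gives fewer than $s^2\le p$ regressors. We add independent standard Gaussian ones until there are $p$. Write $S=\mathcal C^{a_1}$.

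**Proposition A.2.** *Under (A.3), the panel follows a Gaussian model in $\mathcal P$ that satisfies (W). For part (b), the model has the three further properties listed in the theorem. In both cases, $\beta$ has support $S\setminus\{j_0\}$, and its non-zero entries are at least $\theta h/2$ in absolute value.*

### Step 5: Recovery of the clique

Apply $\widehat\beta$ to the panel. Let $\widehat S\subset[N]^{a_1}$ consist of $j_0$ and all $j\neq j_0$ with $|\widehat\beta_j|>\theta h/4$. The number $\theta h$ is known, and (A.2) gives $\theta h/4\ge n^{-11\alpha}\sqrt{K/(nT)}$.

Every $j\in\widehat S\,\triangle\,S$ satisfies $|\widehat\beta_j-\beta_j|\ge\theta h/4$. So if the event in (4.1) does not occur,
$$|\widehat S\,\triangle\,S|\le s\,n^{-q(\epsilon-11\alpha)}\le s\,n^{-9\alpha}<k^{a_1-1}/2,$$
where we used $k^{a_1-1}\ge sn^{-6\alpha}$. Each vertex of $\mathcal C$ is the first coordinate of $k^{a_1-1}$ elements of $S$, and each other vertex of none. Hence $\mathcal C$ equals the set $\widehat{\mathcal C}$ of vertices that are the first coordinate of more than $k^{a_1-1}/2$ elements of $\widehat S$.

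Suppose now that part (a) or part (b) is false. Then there is a sequence of admissible dimensions with $n\to\infty$ along which the event in (4.1) has probability below $1/3$ under every model of the stated kind. Passing to a subsequence, we may assume that $r$ is constant.

Define a test for $(r+1)$-uniform hypergraphs on $N_0$ vertices. Run the construction for every guess and for every admissible tuple $(n,T,p,s,K)$ that leads to this $r$ and $N_0$. Reject $\mathbb H_0$ if, in some run, $\widehat{\mathcal C}$ and the anchors form a clique of size $k_0$. Since $n\le N^{1/\alpha}$ and $p\le n^{1/\epsilon}$, the test takes time polynomial in $N_0$.

Under $\mathbb H_0$, it rejects with probability at most $N_0^{k_0}2^{-\binom{k_0}{r+1}}=o(1)$. Under $\mathbb H_1$, some guess lies in the clique, so along the subsequence it rejects with probability at least $2/3-o(1)$. The sum of its error probabilities thus has lower limit at most $1/3$. This contradicts (HPC). $\square$

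### Step 6: Proof of intermediate results

**Proof of Proposition A.1.** We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. Suppose that independent positive semidefinite $D\times D$ matrices have norm at most $1$ and that the mean of their sum has norm at most $2$. Then, for $t\ge2e$, the norm of the sum exceeds $t$ with probability at most $D(2e/t)^t$. This is $o(1)$ for $t=(\log n)^2$ and $D\le n^2$.

(i) The map $\Phi$ takes values in the space of traceless matrices. On this space, $\Phi\Phi^*=\sum_l\mathcal A_l$, where the $\mathcal A_l$ are independent symmetric operators with
$$0\le\langle B,\mathcal A_lB\rangle=\|O_l^\top BO_l\|_{\rm F}^2\le\|B\|_{\rm F}^2 .$$
For distinct columns $o,o'$ of $O_l$ and traceless $B$,
$$\mathbb E(o^\top Bo)^2=\frac{\operatorname{tr}(B^2)+\|B\|_{\rm F}^2}{T(T+2)},\qquad\mathbb E(o^\top Bo')^2\le\frac{\mathbb E\|Bo'\|^2}{T-1}=\frac{\|B\|_{\rm F}^2}{T(T-1)}.$$
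Both are at most $2\|B\|_{\rm F}^2/T^2$. Thus $\|\mathbb E\,\Phi\Phi^*\|\le2N^{a_2}d^2/T^2\le2$, and the Chernoff bound gives $\|\Phi\|^2\le(\log n)^2$.

(ii) The vectors $O_lu/\|u\|$ are independent and uniform on the unit sphere. So $R/k^{a_3}$ is a sum of independent rank-one projections with mean $(k^{a_2}/T)I\preceq I$. The Chernoff bound and (A.1) give the bound on $\|R\|$. Moreover, $\|H\|\le\|R\|$ because $R\succeq0$ and $0\le h\le\|R\|$.

(iii) Extend the vectors $O_lu/\|u\|$, $l\in\mathcal C^{a_2}$, to a list of $K$ independent uniform unit vectors. Orthonormalize the list and multiply by $\sqrt T$ to obtain $F$. Each column is uniform on the sphere of radius $\sqrt T$. On this sphere, the function $f\mapsto(T^{-1}\sum_t|f_t|^\nu)^{1/\nu}$ is $T^{-1/\nu}$-Lipschitz, and its mean is bounded in terms of $\nu$. By Lévy's concentration inequality, it exceeds its mean by $1$ with probability at most $2\exp(-cT^{2/\nu})$, for an absolute $c>0$. A union bound over the $K\le T$ columns completes the proof, since $T\ge n^\epsilon$. $\square$

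**Proof of Proposition A.2.** The units are i.i.d. and Gaussian, and the components defined below are linear in standard Gaussian variables. This gives (A1). Take $F$ from Proposition A.1, and let $\bar w\in\{0,1\}^p$ be the indicator of $S\setminus\{j_0\}$. By (A.1) and Proposition A.1,
$$\|\bar w\|^2\le\|w\|^2\le s,\qquad\theta h\sqrt s\le\frac13,\qquad\theta\|H\|\le\theta\|R\|\le\frac13\sqrt{\frac T{nK}}.\tag{A.4}$$

*Part (a).* For each unit, $X_i=\theta HY_i\bar w^\top+\Xi^{(i)}$, with $Y_i$ and $\Xi^{(i)}$ independent and standard Gaussian. Since $\Pi H=H\Pi=-h\Pi$, the pairs $(\Pi Y_i,\Pi X_i)$ and $(F^\top Y_i,F^\top X_i)$ are independent. Define
$$\beta=-\frac{\theta h\,\bar w}{1+\theta^2h^2\|\bar w\|^2},\qquad Z_i=\Pi X_i,\qquad\varepsilon_i=\Pi(Y_i-X_i\beta),$$
together with $\Gamma_i^\top=F^\top X_i/T$ and $\gamma_i=F^\top(Y_i-X_i\beta)/T$. Then (2.1) holds, and the loadings are independent of $(\varepsilon_i,Z_i)$. Further,
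$$\operatorname{Cov}(\operatorname{vec}Z_i)=(I+\theta^2h^2\bar w\bar w^\top)\otimes\Pi,\qquad\operatorname{Cov}(\operatorname{vec}Z_i,\Pi Y_i)=-\theta h\,\bar w\otimes\Pi .$$
As $(I+\theta^2h^2\bar w\bar w^\top)\beta=-\theta h\bar w$, the vector $\varepsilon_i$ is uncorrelated with $Z_i$ and hence independent of it. In particular, $\operatorname{Cov}(\varepsilon_i)\preceq\operatorname{Cov}(\Pi Y_i)\preceq I$. Now (A2), (A3) and the claim on the entries of $\beta$ follow from (A.4) and $K\le T/2$. Condition (W) holds because
$$\operatorname{Cov}(X_iv)=\|v\|^2I+\theta^2(\bar w^\top v)^2H^2\preceq(1+s/K)\|v\|^2I .$$

*Part (b).* Here $n\ge s^2T$, so (A.4) gives $\theta s\|R\|\le1/3$. Stack the $i$-th columns of all $W_j$. By (A.3), this vector has covariance
$$\tfrac12\big\{(I+\theta ww^\top\otimes H)^2+I\big\}=I+ww^\top\otimes f(H),\qquad f(x)=\theta x+\tfrac12\theta^2\|w\|^2x^2 .$$
On $[-\|R\|,\|R\|]$, the derivative of $f$ lies in $[2\theta/3,4\theta/3]$. Therefore
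$$\varrho:=-f(-h)\in[2\theta h/3,\theta h],\qquad0\preceq\Sigma_0:=f(H)+\varrho I\preceq\tfrac43\theta R .$$
In particular, $\varrho\|w\|^2\le1/3$, $\|\Sigma_0\|\le1/(2s)$, and the range of $\Sigma_0$ lies in that of $F$. The covariance above equals
$$(I-\varrho ww^\top)\otimes I_T+ww^\top\otimes\Sigma_0 .$$

The panel thus has the same law as
$$Y_{it}=y_{it}+F_t^\top\lambda_i,\qquad X_{it}=Z_{it}+\bar w\,F_t^\top\lambda_i .$$
Here the $F\lambda_i$ are i.i.d. $N(0,\Sigma_0)$. Independently of them, the $(y_{it},Z_{it})$ are i.i.d. centred Gaussian over $i$ and $t$, with
$$\operatorname{Var}(y_{it})=1-\varrho,\qquad\operatorname{Cov}(Z_{it})=I-\varrho\bar w\bar w^\top,\qquad\operatorname{Cov}(Z_{it},y_{it})=-\varrho\bar w .$$
Their joint covariance matrix has eigenvalues in $[2/3,1]$. Define
$$\beta=-\frac{\varrho\,\bar w}{1-\varrho\|\bar w\|^2},\qquad\varepsilon_{it}=y_{it}-\beta^\top Z_{it},\qquad\Gamma_i=\bar w\lambda_i^\top,\qquad\gamma_i=(1-\bar w^\top\beta)\lambda_i .$$
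Then (2.1) holds. The variable $\varepsilon_{it}$ is the residual of the population regression of $y_{it}$ on $Z_{it}$. It is therefore independent of $Z_{it}$ and has variance in $[2/3,1]$. This gives (A2).

Condition (A3) and the claim on the entries of $\beta$ follow from the bounds on $\varrho$. The loadings have variance at most $1$, because $\|\operatorname{Cov}(\lambda_i)\|\le\|\Sigma_0\|/T$ and $1\le1-\bar w^\top\beta\le3/2$. Finally, $\|\operatorname{Cov}(X_iv)\|\le(1+s\|\Sigma_0\|)\|v\|^2\le\frac32\|v\|^2$, which gives (W). $\square$

## Appendix B: Proof of Theorem 4.2

We analyse one round conditionally on $\overline X$ and all earlier folds. The current $b$ is then fixed, and $\delta=\beta-b$ satisfies $\|\delta\|\le2\kappa$ and $\|\delta\|_0\le2s'$. The residuals are
$$e_i=F(\gamma_i+\Gamma_i^\top\delta)+\varepsilon_i+Z_i\delta .$$
Put $\eta=\sqrt{T/m}$. By (D),
$$\eta^2\lesssim1/\ell,\qquad K/T\le1/\ell,\qquad\log|\mathcal N|\lesssim s\ell\le T .$$
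Every seminorm on $\mathbb R^p$ is bounded on $\mathcal B$ by twice its maximum on $\mathcal N$.

We say that an event holds *with high probability* if its conditional probability is at least $1-Ce^{-3\ell}$. Since $L\lesssim\ell$, these failure probabilities can be summed over all rounds. Steps 1–3 give the argument, and Step 4 proves the propositions. We use the following lemma repeatedly.

**Lemma B.1.** *Let $x_i=A\xi_i$ and $y_i=B\xi_i$ for $1\le i\le m$, where the entries of all $\xi_i$ are independent, with mean $0$, variance $1$ and sub-Gaussian norm at most $\kappa$. Put $\sigma=\|\operatorname{Cov}(x_i)\|^{1/2}\|\operatorname{Cov}(y_i)\|^{1/2}$ and $G=m^{-1}\sum_i(x_iy_i^\top-\mathbb E\,x_iy_i^\top)$. Each of the following holds with probability at least $1-2e^{-t}$.*

*(i) $|\langle U,G\rangle|\lesssim\sigma\|U\|_{\rm F}\sqrt{t/m}$, for a fixed matrix $U$ and $0<t\le m$.*

*(ii) $\|G\|\lesssim\sigma\sqrt{(d+t)/m}$, if $A$ and $B$ have rank at most $d$, $t>0$ and $5d+t\le m$.*

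We take $t=5\ell$ for union bounds over regressors or pairs of regressors, and $t=5\ell+\log|\mathcal N|$ for union bounds over $\mathcal N$. In all applications, $d+t\lesssim T\lesssim m/\ell$, so the size conditions hold.

### Step 1: Analysis of the projection $\Pi_0$

**Proposition B.1.** *With high probability, $\|\operatorname{Cov}(\Pi_0e_i)\|\lesssim1$ and $\max_j\|\operatorname{Cov}(\Pi_0X_{i(j)})\|\lesssim1$, where $i$ is a unit from a later fold. For $\widehat\beta^{\rm search}$, also $\max_{v\in\mathcal N}\|\operatorname{Cov}(\Pi_0X_iv)\|\lesssim1$.*

We condition on the first fold and on this event.

### Step 2: Analysis of the projection $\Pi_1$

Decompose $\widehat M_j^{(a)}=R_j+D_j+G_j^{(a)}$, where
$$R_j=\Pi_0F\,\mathbb E\big[\Gamma_{i,j}(\gamma_i+\Gamma_i^\top\delta)^\top\big]F^\top\Pi_0,\qquad D_j=\Pi_0\,\mathbb E\big[Z_{i(j)}(Z_i\delta)^\top\big]\Pi_0 .$$
Here $\Gamma_{i,j}\in\mathbb R^K$ is the $j$-th row of $\Gamma_i$. By (A2), the remainder $G_j^{(a)}$ has mean zero. Let $Q\in\mathcal F$ project onto the column space of $\Pi_0F$. For all $v\in\mathbb R^p$,
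$$R(v)=QR(v)Q,\qquad\|D(v)\|\le\kappa\|v\|\|\delta\|.\tag{B.1}$$
The inequality holds because $|\operatorname{Cov}(x^\top Z_iv,y^\top Z_i\delta)|\le\kappa\|v\|\|\delta\|$ for unit vectors $x,y$.

The confounding that survives the projection $\Pi_1$ is measured by
$$\Delta=\frac1T\sup_{v\in\mathcal B}\big|\operatorname{tr}\{\Pi_1R(v)\}\big| .$$

**Proposition B.2.** *In each of the three cases of Theorem 4.2, with high probability,*
$$\Delta\lesssim\frac{\|\delta\|}{\sqrt\ell}+\Lambda\sqrt{\frac{s\ell}{mT}} .$$
*In case (c), this holds on an event that depends only on the first $\lfloor n/2\rfloor$ units and has probability at least $1-C/\ell$.*

### Step 3: Analysis of the iteration

Condition on the first three folds, and put $\Sigma_1=T^{-1}\mathbb E[Z_i^\top\Pi_1Z_i]$. By (3.1), $I-\Pi_1$ has rank at most $4K$. So (A2) gives
$$\frac1{2\kappa}I\preceq\Big(\frac1\kappa-\frac{4K\kappa}T\Big)I\preceq\Sigma_1\preceq\kappa I,$$
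and hence $\|I-\Sigma_1/\kappa\|\le1-4\rho$.

Since $\Pi_1\Pi_0=\Pi_1$,
$$v^\top\mathbb E\,\widehat g=v^\top\Sigma_1\delta+T^{-1}\operatorname{tr}\{\Pi_1R(v)\}.$$
Apply Lemma B.1(i) with $x_i=\Pi_0X_{i(j)}$, $y_i=\Pi_0e_i$ and $U=\Pi_1/T$. It gives $\|\widehat g-\mathbb E\,\widehat g\|_\infty\lesssim\sqrt{\ell/(mT)}$ with high probability. Together with Proposition B.2, this shows that $z=b+\widehat g/\kappa$ satisfies
$$\sup_{v\in\mathcal B}v^\top(z-\beta)\le(1-3\rho)\|\delta\|+r_n,\qquad r_n=C\Lambda\sqrt{\frac{s\ell}{mT}} .\tag{B.2}$$

Let $\widehat S$ be the set of retained indices, $S$ the support of $\beta$, and $J=\widehat S\cup S$. Subscripts denote restriction to a set. Suppose that $s'<p$. Each entry of $z$ on $S\setminus\widehat S$ is at most as large in absolute value as each entry on $\widehat S\setminus S$. The latter set has at least $s'-s$ elements, and $z=z-\beta$ on it. Therefore
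$$\|z_{S\setminus\widehat S}\|^2\le\frac s{s'-s}\|(z-\beta)_J\|^2\le\rho^2\|(z-\beta)_J\|^2 .$$
This is trivially true if $s'\ge p$. It follows that $\|z_{\widehat S}-\beta\|\le(1+\rho)\|(z-\beta)_J\|$.

Since $|J|\le2s'$, the norm on the right is bounded by (B.2). Projection onto the ball preserves sparsity and does not increase the distance to $\beta$. So the new iterate has error at most $(1-2\rho)\|\delta\|+2r_n$. After $L$ rounds,
$$\|\widehat\beta-\beta\|\le\kappa n^{-2}+r_n/\rho\lesssim\Lambda\,\ell\sqrt{s/(nT)},$$
where we used $n/m\lesssim\ell$. The $\ell_1$-bound follows because $\widehat\beta-\beta$ has at most $2s'\lesssim s$ non-zero entries. $\square$

### Step 4: Proof of intermediate results

**Proof of Lemma B.1.** Let $\xi$ stack all $\xi_i$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) states that, for a fixed matrix $M$,
$$|\xi^\top M\xi-\mathbb E\,\xi^\top M\xi|\lesssim\|M\|_{\rm F}\sqrt t+\|M\|t$$
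with probability at least $1-2e^{-t}$. Part (i) is the case $M=m^{-1}I_m\otimes A^\top UB$, since $\sigma=\|A\|\|B\|$.

For (ii), take $1/4$-nets of size at most $9^d$ of the unit spheres in the ranges of $A$ and $B$. Then $\|G\|$ is at most twice the maximum of $|x^\top Gy|$ over the nets. Apply (i) with $U=xy^\top$ and $t+5d$ in place of $t$. $\square$

**Proof of Proposition B.1.** Let $\widehat\Sigma$ be one of the matrices in Step 1 of the algorithm, and let $\Sigma$ be its mean. Whiten the underlying vector on the range of $\Sigma$ and apply Lemma B.1(ii). This shows that $\Sigma/2\preceq\widehat\Sigma\preceq2\Sigma$ for all these matrices, with high probability.

At the feasible point $P=I-\Pi$, each term of the objective equals $\|\Pi\widehat\Sigma\Pi\|\le2\|\Pi\Sigma\Pi\|$. This is $\lesssim1$ by (A2), because $\Pi F=0$. By (3.1) and the choice of $P_0$,
$$\|\Pi_0\Sigma\Pi_0\|\le2\|\widehat\Sigma^{1/2}\Pi_0\widehat\Sigma^{1/2}\|\le4\|\widehat\Sigma^{1/2}(I-P_0)\widehat\Sigma^{1/2}\|\lesssim1 .\qquad\square$$

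**Proof of Proposition B.2, case (a).** Put $\chi=\sqrt{(K+\ell)/T}\lesssim1$. With high probability, the following bounds hold for all $j,k$, all $v\in\mathcal B$ and $a=1,2$:
$$\|G_j^{(a)}\|\lesssim\eta,\qquad\|(I-Q)G^{(a)}(v)\|\lesssim\eta,\tag{B.3}$$
$$\|QG_j^{(a)}Q\|\lesssim\eta\chi,\qquad\|QG_j^{(2)}G_k^{(1)\top}Q\|\lesssim\eta^2\chi,\tag{B.4}$$
$$|\langle D_j,(I-Q)G_k^{(a)}\rangle|\lesssim\sqrt\ell\,\eta\|\delta\|,\qquad|\langle G_j^{(1)},(I-Q)G_k^{(2)}\rangle|\lesssim\sqrt\ell\,\eta^2 .\tag{B.5}$$
They follow from Lemma B.1 and Proposition B.1, as follows.

- For (B.3), use part (ii) with $d=T$. For the second bound, use the net $\mathcal N$ and note that $(I-Q)\Pi_0X_iv=(I-Q)\Pi_0Z_iv$ has covariance at most $\kappa I$.
- For (B.4), use part (ii) with $d=K$. For the second bound, condition on $G_k^{(1)}$ and take $x_i=Q\Pi_0X_{i(j)}$ and $y_i=QG_k^{(1)}\Pi_0e_i$, so that $\sigma\lesssim\eta$.
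- For (B.5), use part (i) with $\|D_j\|_{\rm F}\lesssim\sqrt T\|\delta\|$ and, conditionally on $G_j^{(1)}$, with $\|G_j^{(1)}\|_{\rm F}\lesssim\sqrt T\eta$.

We first show that the objective is small at $Q$. Put $\tau=T\|\delta\|^2+\omega s\ell\eta^2$. By (B.1),
$$\widehat\Omega(Q)_{jk}=\big\langle D_j+G_j^{(1)},(I-Q)(D_k+G_k^{(2)})\big\rangle .$$
Let $V\in\mathcal V$. The spectral decomposition of $V$ and (B.1) give
$$0\le\sum_{j,k}V_{jk}\langle D_j,(I-Q)D_k\rangle\le\kappa^2T\|\delta\|^2 .$$
We bound the other three terms by (B.5) and $\sum_{j,k}|V_{jk}|\lesssim s$. Since $s\sqrt\ell\le T$, this yields
$$\max_{V\in\mathcal V}|\langle V,\widehat\Omega(Q)\rangle|\lesssim T\|\delta\|^2+s\sqrt\ell\,(\eta\|\delta\|+\eta^2)\lesssim\tau .\tag{B.6}$$
By the choice of $\widehat P$, it follows that $v^\top\widehat\Omega(\widehat P)v\le C\tau$ for all $v\in\mathcal B$.

We next show that this forces the confounding to be small. Fix $v\in\mathcal B$, and put $E_a=D(v)+G^{(a)}(v)$ and $x=\langle R(v),(I-\widehat P)R(v)\rangle^{1/2}$. Then
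$$v^\top\widehat\Omega(\widehat P)v=x^2+\big\langle(I-\widehat P)R(v),E_1+E_2\big\rangle+\big\langle E_1,(Q-\widehat P)E_2\big\rangle+v^\top\widehat\Omega(Q)v .$$
We have $R(v)=R(v)Q$ and $\|(I-\widehat P)R(v)\|_{\rm F}\le x$. So the second term is at most $x\sqrt K(\|E_1Q\|+\|E_2Q\|)$ in absolute value. The nuclear norm of $Q-\widehat P$ is at most $2K$, so the third term is at most $2K\|E_2E_1^\top\|$ in absolute value. With (B.6), we obtain
$$x^2\lesssim\tau+K\big(\|E_1Q\|^2+\|E_2Q\|^2+\|E_2E_1^\top\|\big).\tag{B.7}$$

Split $E_a$ into $D(v)+(I-Q)G^{(a)}(v)$ and $QG^{(a)}(v)$. By (B.1), (B.3), (B.4) and $\|v\|_1\lesssim\sqrt s$,
$$\|E_aQ\|\lesssim\|\delta\|+\eta+\sqrt s\,\eta\chi,\qquad\|E_2E_1^\top\|\lesssim(\|\delta\|+\eta)(\|\delta\|+\sqrt s\,\eta)+s\eta^2\chi .$$
The last term of (B.7) is thus bounded by a constant times
$$K\|\delta\|^2+K\sqrt s\,\eta\|\delta\|+s\eta^2\big(K/\sqrt s+K\chi\big).$$
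Here $K\sqrt s\,\eta\|\delta\|\le T\|\delta\|^2+s\eta^2K^2/T$, and $K^2/T\le K\chi\le\sqrt{2\ell K^3/T}$. Hence $x^2\lesssim\tau$.

If (W) holds, Lemma B.1(ii) on $\mathcal N$ gives $\sup_{v\in\mathcal B}\|G^{(a)}(v)\|\lesssim\eta\sqrt{s/K}$ with high probability. Then $K\|E_a\|^2\lesssim K\|\delta\|^2+s\eta^2$. As (B.6) and (B.7) are valid with $\omega=1$, we get $x^2\lesssim\tau$ with $\omega=1$.

Finally, $R(v)$ has rank at most $K$ and $\Pi_1\preceq2(I-\widehat P)$. Therefore
$$|\operatorname{tr}\{\Pi_1R(v)\}|\le\sqrt K\,\|\Pi_1R(v)\|_{\rm F}\le\sqrt{2K}\,x .$$
Dividing by $T$ gives $\Delta\lesssim\sqrt{K/T}\,\|\delta\|+\sqrt{K\omega s\ell/(mT)}$, as required. $\square$

**Proof of Proposition B.2, case (b).** Proposition B.1 and Lemma B.1(ii) give $\max_{v\in\mathcal N}\|G^{(1)}(v)\|\lesssim\eta$ with high probability. By (B.1), the objective at $Q$ is then $\lesssim\|\delta\|+\eta$, and so is the objective at $\widehat P$. Since $\Pi_1\preceq4(I-\widehat P)^2$, every $v\in\mathcal N$ satisfies
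$$\|\Pi_1R(v)\|\le2\|(I-\widehat P)\widehat M^{(1)}(v)\|+\|D(v)+G^{(1)}(v)\|\lesssim\|\delta\|+\eta .$$
This extends to $v\in\mathcal B$. As $R(v)$ has rank at most $K$,
$$\Delta\lesssim\frac KT\|\delta\|+\frac K{\sqrt{mT}} .$$
The claim follows from $K\le\Lambda\sqrt s$. $\square$

**Proof of Proposition B.2, case (c).** Write $\overline X=F\overline\Gamma^\top+\overline Z$ and $\psi=\psi_{\min}(\Gamma^\top\Gamma)$. By (R),
$$\mathbb E\|\overline\Gamma-\Gamma\|_{\rm F}^2\lesssim pK/n\le\psi\sqrt{T/n}\le\psi/\ell .$$
By Markov's inequality, the smallest singular value of $\overline\Gamma$ is at least $\sqrt\psi/2$ with probability at least $1-C/\ell$.

For unit vectors $x,y$, the variable $x^\top\overline Zy$ has sub-Gaussian norm $\lesssim n^{-1/2}$ by (A1) and (A2). A union bound over $1/4$-nets gives $\|\overline Z\|^2\lesssim(p+T)/n$ with probability at least $1-2e^{-(p+T)}$.

We work on these two events. The $(K+1)$-th singular value of $\overline X$ is at most $\|\overline Z\|$, so $\|\widehat P^\circ F\overline\Gamma^\top\|\le2\|\overline Z\|$. Consequently,
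$$\|\Pi_1F\|^2\le\|\widehat P^\circ F\|^2\lesssim\frac{p+T}{n\psi}\le\frac1K\sqrt{\frac Tn}.$$
For the centred loadings and $v\in\mathcal B$, condition (R) gives $\mathbb E\|\Gamma_i^\top v\|^2\lesssim Ks$ and $\mathbb E\|\gamma_i+\Gamma_i^\top\delta\|^2\lesssim K(1+s\|\delta\|^2)$. Moreover,
$$\operatorname{tr}\{\Pi_1R(v)\}=\mathbb E\big[(\Gamma_i^\top v)^\top F^\top\Pi_1F(\gamma_i+\Gamma_i^\top\delta)\big].$$
The Cauchy–Schwarz inequality now yields
$$\Delta\lesssim\sqrt{\frac s{nT}}+\frac s{\sqrt{nT}}\|\delta\| .$$
Since $s/\sqrt{nT}\le\ell^{-2}$ by (D), this proves the claim. $\square$
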